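# A short regret analysis of Bayesian optimization with MCMC: a corrected theorem and a counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

MCMC-BO (Yi et al., 2024) chooses each query by running a Markov chain that compares two points at a time under a Gaussian process posterior. Its main theorem asserts the regret bound of Gaussian process Thompson sampling. We show that the theorem is false as stated. With the Gaussian random-walk proposal, one fixed instance in each dimension $d\ge3$ has regret at least $T^{1-1/d-o(1)}$ along a sequence of horizons, where $\tilde O(\sqrt T)$ is asserted. We then give a short proof of the asserted bound, improved by a factor $\sqrt d$, under one added condition on the proposal. The proof rests on a single identity: at stationarity, expected ascent equals expected descent. The same identity gives a weaker guarantee for the original proposal.

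## 1 Introduction

Bayesian optimization (BO) maximizes an expensive black-box function by fitting a Gaussian process (GP) to past evaluations and letting the posterior choose the next query. Thompson sampling (TS) queries the maximizer of a posterior sample. Its standard analysis draws that sample on a grid whose size is exponential in the dimension, which is too large to store.

Yi et al. (2024) avoid this cost with Markov chain Monte Carlo (MCMC). Their algorithm, MCMC-BO, proposes a random move and accepts it according to the posterior odds that the new point beats the current one. They state that the regret bound of TS carries over. The chain is not reversible and its stationary law has no explicit form, so their argument divides the grid into benign and malignant points and estimates the transitions between them.

The aim of this paper is a simpler proof. **We do not prove the theorem exactly as stated, because it is false.** Two points with equal posterior means have even odds, however uncertain one of them is, so nothing draws the chain into a small unexplored region. Once the proposal supplies that attraction, the full bound has a short proof. Our contributions are the following.

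- **The bound, under one added hypothesis** (Theorem 4). Suppose each transition proposes a maximizer of the upper confidence bound with constant probability. Then the asserted bound holds for every kernel, objective and noise sequence in the original setting. It improves by a factor $\sqrt d$, and $O(\ln T)$ transitions per round suffice. The proof uses no benign set, no union bound over the grid and no control of a GP sample path.
- **A guarantee for the original proposal** (Theorem 5). The same argument bounds the regret against the top $q$-quantile of the objective, at the cost of a factor $1/q$.
- **A counterexample** (Theorem 6 and Proposition 7). The added hypothesis cannot be dropped, however many transitions are made.

## 2 Related Work

The information-gain analysis of GP bandits and the upper confidence bound (UCB) algorithm GP-UCB are due to Srinivas et al. (2010). The rate asserted for MCMC-BO is the one Chowdhury and Gopalan (2017) proved for GP-TS, following Agrawal and Goyal (2013). These proofs use the principle that optimism with constant probability is enough. Abeille and Lazaric (2017) and Janz et al. (2024) give streamlined forms of that principle, and our added hypothesis is borrowed from it. More recent analyses of GP-TS include Roy et al. (2026) and Takeno and Iwazaki (2026). These TS results concern the maximizer of a random function, so they do not directly cover the pairwise chain. We know of no proof or correction of the MCMC-BO theorem after the original paper.

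For inexact acquisition, Phan et al. (2019) show that approximate TS can fail through under-exploration and that forced exploration helps. Our results follow the same pattern. Kim et al. (2025) analyze inexact maximization, Bloor et al. (2026) analyze exact draws from a Boltzmann density built on the UCB, and Fan and Pleiss (2026) prove consistency for TS with adaptive candidate sets.

Our tools are classical. Playing a stationary law so that flows cancel is familiar from the swap-regret reduction of Blum and Mansour (2007). Mixtures of local and global moves appear in Tierney (1994), and our mixing estimate is Doeblin's. Hiding the optimum under a narrow bump is the usual route to lower bounds (Bull, 2011; Scarlett et al., 2017). We nest such bumps to obtain a single hard objective.

## 3 Background

### 3.1 Modeling with Gaussian processes

In round $t$ the learner queries $x_t\in D$ and observes $y_t=f(x_t)+\varepsilon_t$. Fix a kernel $k$ and a regularizer $\lambda>0$. With $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$, the posterior is given by

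$$\mu_t(x)=\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad k_t(x,y)=k(x,y)-\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf k_t(y).$$

Write $\sigma_t^2(x)=k_t(x,x)$. The maximum information gain is $\gamma_t=\max_{x_1,\dots,x_t\in D}\frac12\ln\det(I+K_t/\lambda)$.

### 3.2 Regret and the asserted bound

Let $x^*$ maximize $f$, and let $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$. The theorem of Yi et al. takes a compact convex $D\subset[0,r]^d$, an objective with $\|f\|_k\le B$ in the reproducing kernel Hilbert space (RKHS) of $k$, and conditionally $R$-sub-Gaussian noise. It asserts that with $N(T)$ transitions per round, with probability at least $1-\delta$,

$$R_T=O\Big(\sqrt{(\gamma_T+\ln(2/\delta))\,d\ln(BdT)}\,\big(\sqrt{T\gamma_T}+B\sqrt{T\ln(2/\delta)}\big)\Big).\tag{1}$$

The statement does not specify $N(T)$ and puts no condition on the proposal. We work from that paper's main text and have not consulted its separately distributed appendices.

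### 3.3 Markov chain Monte Carlo

Every transition matrix $P$ on a finite set has a stationary law $\pi$. Suppose some state $x^+$ satisfies $P(x,x^+)\ge\theta$ for all $x$. Then two copies of the chain can be coupled to meet with probability at least $\theta$ at each step. For every initial law $\nu$ this gives Doeblin's bound

$$\|\nu P^N-\pi\|_{\rm TV}\le e^{-\theta N}.\tag{2}$$

## 4 Algorithm Design

We study the Metropolis–Hastings version of MCMC-BO on finite decision sets $D_t\subset D$, with one query per round and no initial data. As in Chowdhury and Gopalan (2017), the surrogate is a scaled posterior $f_t\sim GP(\mu_{t-1},v_t^2k_{t-1})$. We take

$$v_t=B+R\sqrt{2(\gamma_{t-1}+\ln(2/\delta))/\lambda}.$$

Within round $t$, abbreviate $\mu=\mu_{t-1}$, $\sigma=\sigma_{t-1}$ and $v=v_t$, and set

$$s(x,y)^2=\sigma^2(x)+\sigma^2(y)-2k_{t-1}(x,y),\qquad z(x,y)=\frac{\mu(y)-\mu(x)}{v\,s(x,y)}.$$

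If $s(x,y)=0$ then $\mu(x)=\mu(y)$, and we put $z=0$. With $\Phi$ the standard normal distribution function, the acceptance probability is

$$\alpha(x,y)=\min\Big\{1,\frac{\mathbb P(f_t(y)\ge f_t(x))}{\mathbb P(f_t(x)\ge f_t(y))}\Big\}=\min\Big\{1,\frac{\Phi(z)}{\Phi(-z)}\Big\}.\tag{3}$$

> **Algorithm 1 (round $t$ of MCMC-BO).**
> 1. Choose a starting point $x\in D_t$.
> 2. Repeat $N$ times: draw $y\sim Q_t(x,\cdot)$ and replace $x$ by $y$ with probability $\alpha(x,y)$.
> 3. Query $x_t=x$ and update the posterior.

The proposal $Q_t$ may depend on earlier rounds. We consider two kinds.

*Diffuse proposals* satisfy, for a constant $\kappa\in(0,1]$,

$$Q_t(x,y)\ge\frac{\kappa}{|D_t|}\ \text{ for all }x,y,\qquad Q_t(x,y)\le\frac1{\kappa|D_t|}\ \text{ for }y\ne x.$$

The proposal of Yi et al., a Gaussian step of fixed width, is diffuse on a regular grid (Appendix B).

*Anchored proposals* satisfy, for a constant $\rho\in(0,1]$,

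$$Q_t(x,x_t^+)\ge\rho\ \text{ for all }x,\qquad\text{where }x_t^+\in\arg\max_{D_t}u,\quad u=\mu+v\sigma.$$

For example, a fair coin may decide between a Gaussian step and the anchor $x_t^+$. One pass through $D_t$ finds the anchor while storing a single candidate, so the grid is still never stored. That pass costs as much as a round of GP-UCB, and we claim no computational advantage over that algorithm.

The acceptance formula printed by Yi et al. multiplies the odds in (3) by $Q_t(x,y)/Q_t(y,x)$, the reciprocal of the usual Hastings factor. This equals 1 for their symmetric proposal. For the coin-toss proposal above, Theorem 4 holds with or without the printed factor (see the remark in Appendix A).

## 5 Convergence Guarantee

**Notation and assumption.** We keep the setting of Section 3.2, with the usual normalization that $k$ is continuous and $k(x,x)\le1$. Hence $|f|\le B$ and $\sigma\le1$. We take $T\ge2$ and $B\ge1$, enlarging $B$ if necessary. As in Yi et al., $f$ is $BL$-Lipschitz in the $\ell_1$ norm for a kernel constant $L$, and the sets $D_t$ are fine enough that $\max_{D_t}f\ge f(x^*)-1/t^2$. Put

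$$c=v_T\big(1+\sqrt{2\ln T}\big),\qquad S_T=\sqrt{2(1+\lambda)T\gamma_T}+\sqrt{2T\ln(2/\delta)}+3.$$

We use three standard facts about GP regression, derived in Appendix B. They hold for any rule of choosing queries. The first two are

$$|\sigma(x)-\sigma(y)|\le s(x,y)\le\sigma(x)+\sigma(y),\tag{4}$$

$$\sum_{t\le T}\sigma_{t-1}(x_t)\le\sqrt{2(1+\lambda)T\gamma_T}.\tag{5}$$

The third is that on an event $\mathcal E$ of probability at least $1-\delta/2$, in every round and for all $x,y$,

$$|(f-\mu)(x)|\le v\sigma(x),\qquad |(f-\mu)(x)-(f-\mu)(y)|\le v\,s(x,y).\tag{6}$$

Call $g:D_t\to\mathbb R$ *admissible* if $|(g-\mu)(x)-(g-\mu)(y)|\le v\,s(x,y)$ for all $x,y$. By (4), the upper confidence bound $u$ is always admissible. By (6), $f$ is admissible on $\mathcal E$.

### 5.1 Overview of Proof

Complete proofs are in Appendix A. Measure height by an admissible function. The acceptance rule passes uphill moves with constant probability, and it rarely passes a drop larger than $c\,s(x,y)$.

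**Lemma 1.** *Let $g$ be admissible in a round $t\le T$.*

1. *If $g(y)\ge g(x)$, then $\alpha(x,y)\ge1/6$.*
2. *For all $x,y$, we have $\alpha(x,y)\,(g(x)-g(y))_+\le c\,s(x,y)\,(\alpha(x,y)+1/T)$.*

At stationarity the chain gains as much height as it loses, and both ends of a step have the same law. The height available to be gained is therefore bounded by the uncertainty at the chain's own position. This is the main step.

**Lemma 2.** *Let $g$ be admissible and let $\pi$ be stationary for the chain of round $t\le T$. If $X\sim\pi$ and $Y\sim Q_t(X,\cdot)$, then*

$$\mathbb E\,(g(Y)-g(X))_+\le12c\,(\mathbb E_\pi\sigma+1/T).$$

Summing over rounds is the usual closing step of a TS analysis (Agrawal and Goyal, 2013; Chowdhury and Gopalan, 2017).

**Lemma 3.** *Fix functions $\ell_t:D_t\to[0,2B]$ and a constant $C\ge2B$. Suppose that on $\mathcal E$, for each $t\le T$, the law of $x_t$ given earlier rounds is within total variation $1/T$ of a law $\pi$ with $\mathbb E_\pi\ell_t\le C(\mathbb E_\pi\sigma_{t-1}+1/T)$. Then $\sum_{t\le T}\ell_t(x_t)\le CS_T$ with probability at least $1-\delta$.*

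Taking $g=u$ gives the corrected theorem.

**Theorem 4.** *Run Algorithm 1 with anchored proposals, any starting points and $N\ge(6/\rho)\ln T$. With probability at least $1-\delta$,*

$$R_T\le2+\frac{14\,cS_T}{\rho}=O\Big(\sqrt{(\gamma_T+\ln(2/\delta))\ln T}\,\big(\sqrt{T\gamma_T}+B\sqrt{T\ln(2/\delta)}\big)\Big).$$

*The implied constant depends only on $R$, $\lambda$ and $\rho$. In particular, (1) holds.*

Taking $g=f$ gives a guarantee for the original proposal. For $q\in(0,1]$, let $h_t(q)$ be the largest $h$ such that $f\ge h$ on at least a fraction $q$ of $D_t$. The *regular grid* on $[0,1]^d$ consists of the centres of $n_t^d$ equal cubical cells, where $n_t=\lceil BLdt^2\rceil$.

**Theorem 5.** *Run Algorithm 1 with diffuse proposals, any starting points and $N\ge(6/\kappa)\max_{t\le T}|D_t|\ln T$. For each $q\in(0,1]$, with probability at least $1-\delta$,*

$$\sum_{t\le T}\big(h_t(q)-f(x_t)\big)_+\le\frac{12\,cS_T}{\kappa q}.$$

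*On the regular grid, if $\gamma_T$ is polylogarithmic and the other parameters are fixed, it follows that $R_T=\tilde O(T^{1-1/(2d+2)})$.*

## 6 Counterexample

We now show that (1) fails without the anchor. The proofs are in Appendix C.

### 6.1 One fixed objective

Let $d\ge3$, $D=[0,1]^d$ and $x^*=(\frac12,\dots,\frac12)$. Choose a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $\{\|x\|_\infty\le\frac14\}$ and is positive exactly on $\{\|x\|_\infty<\frac12\}$. For $j\ge1$ define

$$w_j=2^{-j!},\qquad \phi_j(x)=2^{-j}w_j\,\psi\Big(\frac{x-x^*}{w_j}\Big),$$

and let

$$k(x,y)=\sum_j\phi_j(x)\phi_j(y),\qquad f=\sum_j2^{-j}\phi_j.$$

The graph of $f$ is a tower of plateaus, each far narrower than the one below. Choose $B\ge1$ so that $BL$ is an even integer, and use the regular grid. It then has exactly the size $(BLrdt^2)^d$ prescribed by Yi et al., with $r=1$.

**Theorem 6.** *The kernel $k$ is $C^2$, $k(x,x)\le1$, $\gamma_T=O(\ln^2T)$ and $\|f\|_k\le1$. Run Algorithm 1 with diffuse proposals, any noise and any positive scales $v_t$. Assume one of the following:*

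- *(a) given earlier rounds, each chain starts from the uniform law or its stationary law, and $N(T)$ is arbitrary;*
- *(b) the starting points are arbitrary, and $N(T)\ge T^\eta$ for some fixed $\eta>0$.*

*Then there are horizons $T_j\to\infty$ such that, with probability tending to 1,*

$$R_{T_j}\ge T_j^{\,1-1/d-o(1)}.$$

On this instance the right side of (1) is $\tilde O(\sqrt T)$, while $1-1/d\ge2/3$. So (1) fails for every fixed $\delta$, even if its constant may depend on $d$, $k$ and $f$. The theorem leaves out short chains started at the output of another algorithm. Some such exclusion is needed, since zero transitions from a GP-TS point is GP-TS itself.

### 6.2 Other proposals

Adapting the step size to the data does not restore a bound that is uniform over the unit ball of the RKHS.

**Proposition 7.** *Keep the kernel, grids and horizons of Theorem 6. Use uniform starting points, any $N$ and any symmetric proposals, possibly depending on earlier rounds. For the objective $\phi_j$ observed without noise, $R_{T_j}\ge T_j^{1-1/d-o(1)}$ with probability tending to 1. The same holds for arbitrary proposals if the odds in (3) are multiplied by the usual Hastings factor $Q_t(y,x)/Q_t(x,y)$.*

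The last sentence explains why Theorem 4 does not use the usual Hastings factor: it would cancel the attraction of the anchor.

## 7 Conclusion and Future Work

Balancing ascent against descent controls the pairwise chain of MCMC-BO without identifying its stationary law. With an anchored proposal, this proves the bound asserted by Yi et al. and removes its explicit factor $\sqrt d$. With their Gaussian proposal the bound is false. For long chains and kernels of polylogarithmic information gain, the worst-case exponent of $T$ lies between $1-1/d$ and $1-1/(2d+2)$.

Closing this gap is a natural next question. Our hard kernel is not translation invariant, so we also leave open whether (1) holds for the original proposal with squared exponential or Matérn kernels. We have not analyzed the Langevin version, and our results do not bear on the reported experiments.

## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2012.
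- M. Abeille and A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- M. Bloor, L. Xu, H. Stojic and V. Picheny. B3O: Scalable Boltzmann batch Bayesian optimization. arXiv:2606.30228, 2026.
- A. Blum and Y. Mansour. From external to internal regret. JMLR, 2007.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.
- S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.
- D. Fan and G. Pleiss. Adaptive candidate point Thompson sampling for high-dimensional Bayesian optimization. arXiv:2604.08891, 2026.
- D. Janz, A. E. Litvak and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. NeurIPS, 2024.
- H. Kim, C. Liu and Y. Chen. Bayesian optimization with inexact acquisition: is random grid search sufficient? arXiv:2506.11831, 2025.
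- M. Phan, Y. Abbasi-Yadkori and J. Domke. Thompson sampling with approximate inference. arXiv:1908.04970, 2019.
- S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati and B. K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.
- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
- S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- L. Tierney. Markov chains for exploring posterior distributions. Annals of Statistics, 1994.
- J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023. arXiv:2307.07539.
- Z. Yi, Y. Wei, C. X. Cheng, K. He and Y. Sui. Improving sample efficiency of high dimensional Bayesian optimization with MCMC. L4DC, PMLR 242:813–824, 2024. arXiv:2401.02650.

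## Appendix A: Proofs of the upper bounds

**Proof of Lemma 1.** Write $s,z,\alpha$ for their values at $(x,y)$. Admissibility gives

$$g(y)-g(x)\le vs(1+z),\qquad g(x)-g(y)\le vs(1-z).$$

If $g(y)\ge g(x)$, then $z\ge-1$, so $\alpha\ge\Phi(-1)/\Phi(1)>1/6$. This is part 1.

For part 2, let $a=\sqrt{2\ln T}\ge1$. If $z\ge-a$, then $(g(x)-g(y))_+\le cs$. If $z<-a$, then $\alpha\le2\Phi(z)\le e^{-z^2/2}$. Since $(1+w)e^{-w^2/2}$ decreases for $w\ge1$,

$$\alpha\,(g(x)-g(y))_+\le vs\,(1+a)e^{-a^2/2}\le cs/T.\qquad\blacksquare$$

**Proof of Lemma 2.** Let $X'$ be the next state: it equals $Y$ with probability $\alpha=\alpha(X,Y)$ and $X$ otherwise. Since $X'\sim\pi$, we have $\mathbb E[\alpha\,(g(Y)-g(X))]=\mathbb E[g(X')-g(X)]=0$. Hence, by Lemma 1 and $s\le2$,

$$\begin{aligned}\tfrac16\,\mathbb E\,(g(Y)-g(X))_+&\le\mathbb E\big[\alpha\,(g(Y)-g(X))_+\big]\\&=\mathbb E\big[\alpha\,(g(X)-g(Y))_+\big]\\&\le c\,\mathbb E[\alpha\,s(X,Y)]+2c/T.\end{aligned}$$

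Finally, $\mathbb E[\alpha\,s(X,Y)]=\mathbb E\,s(X,X')\le2\,\mathbb E_\pi\sigma$ by (4). $\blacksquare$

**Proof of Lemma 3.** The function $\ell_t-C\sigma_{t-1}$ takes values in $[-C,C]$. Let $Z_t$ be its value at $x_t$, and let $m_t$ be the mean of $Z_t$ given earlier rounds. On $\mathcal E$, the hypothesis gives $m_t\le C/T+2C/T$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_{t\le T}(Z_t-m_t)\le C\sqrt{2T\ln(2/\delta)}.$$

On both events, (5) gives $\sum_t\ell_t(x_t)=\sum_tZ_t+C\sum_t\sigma_{t-1}(x_t)\le CS_T$. $\blacksquare$

**Proof of Theorem 4.** Take $g=u$. By Lemma 1, every state moves to $x_t^+$ with probability at least $\rho/6$. By (2), the law of $x_t$ is within $1/T$ of the stationary law $\pi$. Lemma 2 gives

$$\rho\,\mathbb E_\pi[u(x_t^+)-u]\le12c\,(\mathbb E_\pi\sigma+1/T).$$

On $\mathcal E$ we have $u-2v\sigma\le f\le u$, so

$$\ell_t:=\max_{D_t}f-f\le u(x_t^+)-u+2c\,\sigma.$$

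Thus Lemma 3 applies with $C=14c/\rho$. Discretization adds at most $\sum_t t^{-2}\le2$, which proves the explicit bound.

For its order, put $\Lambda=\ln(2/\delta)\ge\ln2$. Then $S_T=O(\sqrt{T(\gamma_T+\Lambda)})$. Since $B\ge1$, also $c=O(\sqrt{\ln T}\,(\sqrt{\gamma_T}+B\sqrt\Lambda))$. Multiplying gives the stated order, and $\ln T\le d\ln(BdT)$ gives (1). $\blacksquare$

**Remark (variants of the acceptance rule).** This proof needs $\alpha\ge1/6$ only for moves into $x_t^+$. It needs part 2 of Lemma 1 only for the other moves, because a move into $x_t^+$ never lowers $u$. The proof of part 2 also works for any acceptance probability smaller than (3). Theorem 4 therefore covers two variants.

- *The factor printed by Yi et al.* Let $Q_t(x,y)=(1-\rho)G(x,y)+\rho\mathbf 1\{y=x_t^+\}$, with $G$ symmetric and positive and $\rho<1$. Then $Q_t(x,y)/Q_t(y,x)$ is at least 1 when $y=x_t^+$ and at most 1 otherwise.
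- *The unscaled posterior.* Replacing $v_t\ge1$ by 1 in the definition of $z$ can only lower (3). The theorem then holds provided proposals of $x_t^+$ are always accepted.

**Proof of Theorem 5.** On $\mathcal E$, take $g=f$. Every state moves to a fixed maximizer of $f$ on $D_t$ with probability at least $\kappa/(6|D_t|)$. By (2), the law of $x_t$ is within $1/T$ of $\pi$. Each proposal lands in $\{f\ge h_t(q)\}$ with probability at least $\kappa q$, so Lemma 2 gives

$$\kappa q\,\mathbb E_\pi(h_t(q)-f)_+\le12c\,(\mathbb E_\pi\sigma+1/T).$$

Lemma 3 with $\ell_t=(h_t(q)-f)_+$ proves the first claim.

On the regular grid, fix $w\in(0,1]$ and take a cubical block of $\lceil wn_t\rceil^d$ cells containing $x^*$. Its centres are within $\ell_1$ distance $d(w+1/n_t)$ of $x^*$, so $h_t(w^d)\ge f(x^*)-BLdw-t^{-2}$. Therefore

$$R_T\le2+BLdwT+\frac{12\,cS_T}{\kappa w^d}.$$

Choose $w=T^{-1/(2d+2)}$. $\blacksquare$

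## Appendix B: Standard facts

**Facts (4)–(6).** Let $k_x=k(x,\cdot)$ and $V=\lambda I+\sum_{i<t}k_{x_i}\otimes k_{x_i}$. In operator form, the posterior is

$$\mu=V^{-1}\sum_{i<t}y_ik_{x_i},\qquad k_{t-1}(x,y)=\lambda\langle k_x,V^{-1}k_y\rangle.$$

With $e_x=\sqrt\lambda\,V^{-1/2}k_x$, we have $\sigma(x)=\|e_x\|$ and $s(x,y)=\|e_x-e_y\|$. So (4) is the triangle inequality. Also, $s(x,y)=0$ exactly when $k_x=k_y$.

Successive Schur complements and the inequality $\ln(1+a)\ge a/(1+a)$ give

$$2\gamma_T\ge\ln\det(I+K_T/\lambda)=\sum_{t\le T}\ln\big(1+\sigma_{t-1}^2(x_t)/\lambda\big)\ge\frac1{1+\lambda}\sum_{t\le T}\sigma_{t-1}^2(x_t).$$

Cauchy–Schwarz then gives (5).

For (6) we cite the self-normalized inequality in separable Hilbert spaces (Abbasi-Yadkori, 2012, Corollary 3.5; Whitehouse et al., 2023, Theorem 1). Suppose $\varepsilon_t$ is $R$-sub-Gaussian given $x_t$ and the earlier rounds. Then with probability at least $1-\delta/2$, simultaneously for all $t$,

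$$\Big\|V^{-1/2}\sum_{i<t}\varepsilon_ik_{x_i}\Big\|\le R\sqrt{\ln\det(I+K_{t-1}/\lambda)+2\ln(2/\delta)}.$$

Since $V(\mu-f)=\sum_{i<t}\varepsilon_ik_{x_i}-\lambda f$ and $V\succeq\lambda I$, the vector $\xi=\lambda^{-1/2}V^{1/2}(\mu-f)$ has norm at most $v$. Now $(\mu-f)(x)=\langle\xi,e_x\rangle$, and both parts of (6) follow from Cauchy–Schwarz.

**The Gaussian proposal is diffuse.** On a regular grid with $n$ cells per side, draw a step $\zeta\in n^{-1}\mathbb Z^d$ with probability $e^{-\|\zeta\|_2^2/(2\tau^2)}/Z^d$, and stay in place if it would leave $D$. This proposal is symmetric. The normalizer $Z=\sum_{i\in\mathbb Z}e^{-i^2/(2n^2\tau^2)}$ satisfies

$$ne^{-1/(2\tau^2)}\le Z\le1+\sqrt{2\pi}\,n\tau\le n(1+3\tau).$$

Steps between grid points have $\|\zeta\|_2^2\le d$. Hence $\kappa=e^{-d/(2\tau^2)}(1+3\tau)^{-d}$ works for every $n$.

## Appendix C: Proofs of the lower bounds

**Proof of Theorem 6.**

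*The instance satisfies the assumptions.* We have $k(x,x)\le\sum_j4^{-j}\le1$. All derivatives of $\phi_j(x)\phi_j(y)$ of order at most two are $O(4^{-j})$, so $k$ is $C^2$. Moreover,

$$\|k_x-k_y\|^2=\sum_j(\phi_j(x)-\phi_j(y))^2=O(\|x-y\|_1^2),$$

so a finite constant $L$ exists. A function $\sum_j\theta_j\phi_j$ has RKHS norm at most $\|\theta\|_2$. Thus $f$ and every $\phi_j$ have norm at most 1.

For a matrix $M\succeq I$ and a vector $b$, we have $\det(M+bb^\top)\le(1+\|b\|^2)\det M$. Adding the features one at a time gives

$$2\gamma_T\le\sum_j\ln(1+4^{-j}T/\lambda)=O(\ln^2T).$$

*The hidden region.* Let $\Gamma(w)=\{x:\|x-x^*\|_\infty<w/2\}$. For large $j$ put

$$U=\Gamma(w_j)\subset A=\Gamma(w_{j-1}/2),\qquad \beta_j=(w_j/w_{j-1})^d,\qquad T_j=\lfloor1/(j\beta_j)\rfloor.$$

Since $w_{j-1}=w_j^{1/j}$, we have $T_j=w_j^{-d+o(1)}$. Every $\phi_i$ is maximized at $x^*$, and $\phi_j$ vanishes outside $U$. Each query outside $U$ therefore costs at least $2^{-j}\phi_j(x^*)=4^{-j}w_j$. If the first $T_j$ queries all miss $U$, then

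$$R_{T_j}\ge4^{-j}w_jT_j=T_j^{\,1-1/d-o(1)}.$$

It suffices to show that, given any history with no query in $U$, the next query lies in $U$ with probability $O(\beta_j)$. A union bound then shows that $U$ is hit by time $T_j$ with probability $O(1/j)$. Fix such a history. We may assume that $U$ meets $D_t$.

*Counting grid points.* Let $\nu$ be uniform on $D_t$, and suppose $\Gamma(w)\subset D$ meets the grid. Since $n_t$ is even, the cube contains $2m$ grid values in each coordinate, where $m\ge1$ and $2m-1<wn_t\le2m+1$. Hence $(w/2)^d\le\nu(\Gamma(w))\le(2w)^d$. For large $j$, uniformly in $t$, this gives

$$\nu(U)\le(2w_j)^d,\qquad\nu(A\setminus U)\ge(w_{j-1}/5)^d.$$

*Entering and leaving $U$.* The features $\phi_i$ with $i\ge j$ vanish at all past queries. So $\mu$ is a linear combination of $\phi_1,\dots,\phi_{j-1}$, whatever values were observed. These functions are constant on $A$. Every proposed move from $U$ to $A\setminus U$ thus has $z=0$ and is accepted.

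Consequently, a transition from outside $U$ enters it with probability at most $a=(2w_j)^d/\kappa$. A transition from inside leaves with probability at least $b=\kappa(w_{j-1}/5)^d$. The probability $p_i$ of being in $U$ after $i$ transitions satisfies $p_{i+1}\le a+(1-b)p_i$, so

$$p_N\le a/b+(1-b)^Np_0,\qquad a/b=10^d\kappa^{-2}\beta_j.$$

A uniform start has $p_0=\nu(U)\le a/b$. A stationary start has $p_1=p_0$, which again forces $p_0\le a/b$. In case (b), $b=T_j^{-o(1)}$, so $(1-b)^N\le\exp(-T_j^{\eta-o(1)})\le\beta_j$ for large $j$. In every case $p_N=O(\beta_j)$. $\blacksquare$

**Proof of Proposition 7.** Until a query lands in $U$, all observations are zero. Then $\mu=0$ and all odds in (3) equal 1. The off-diagonal transition probabilities are $Q_t(x,y)$ for a symmetric proposal, and $\min\{Q_t(x,y),Q_t(y,x)\}$ with the Hastings factor. In both cases the transition matrix is symmetric, so $x_t$ is uniform on $D_t$.

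Hence $U$ is hit by time $T_j$ with probability at most $T_j(2w_j)^d\le2^d/j$. If it is not hit, then $R_{T_j}=2^{-j}w_jT_j=T_j^{1-1/d-o(1)}$. $\blacksquare$
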